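\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Fast Mixing for Discrete Point Processes\\ from a Self-Bounding Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Rebeschini and Karbasi (2015): under the Dobrushin uniqueness condition, systematic scan and random scan samplers for a discrete point process converge at rates that are free of the size of the ground set. Earlier proofs follow a systematic sweep update by update, and then control the accumulated effect through a product of matrices or a strengthened induction. We remove this step. The largest probability that two coupled chains disagree at a site satisfies, over a whole sweep, one scalar inequality in which it appears on both sides. Solving the inequality gives the contraction, as in the classical analysis of the Gauss--Seidel iteration. The proof quotes no other result, covers arbitrary local-update kernels, and keeps the original constants.
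\end{abstract}

\noindent\textbf{Keywords:} Discrete point processes, MCMC, Dobrushin condition, systematic scan, coupling, Gauss--Seidel iteration

\section{Introduction}

Many models in machine learning and statistical physics describe a random subset of a finite set $V$. A \emph{discrete point process} gives the subset $S$ the probability
\begin{equation}\label{eq:model}
\mu(S)\propto\exp(\beta f(S)),
\end{equation}
where $f$ is a real set function and $\beta>0$. The normalizing constant is a sum of $2^n$ terms, $n:=|V|$, so marginals are commonly estimated by Markov chain Monte Carlo (MCMC). The most basic chains reconsider one element, or \emph{site}, at a time. They visit the sites either in a fixed order (\emph{systematic scan}) or at random (\emph{random scan}).

\citet[Theorem 1]{RK15} bound the error of both chains under the condition of \citet{Dob70} that the total influence on each site is at most $\gamma<1$. Their bound shrinks by a factor $\gamma$ with each systematic sweep, and by a factor $e^{\gamma-1}$ with every $n$ random updates. From this they derive a criterion for fast mixing in terms of the Hessian of $f$.

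There are two established ways to prove such bounds. One follows the oscillations of a test function \citep{Fol82,Sim93,DGJ08,Ped07}, and this is the route of \citet{RK15}. The other follows the disagreement probabilities of two coupled chains \citep{Vas69,Hay06,WW14,MM17}. In both, the random scan is the easy half. The work lies in the systematic scan, where an update reads values written earlier in the same sweep, so that influence can travel along paths of up to $n$ updates. The proofs we know estimate one update and then need a separate argument to compose the $n$ estimates.

In this paper we show that the estimates need not be composed. Let $d$ and $d_+$ be the largest single-site disagreement probability of two coupled chains before and after a sweep. Each site is written once, so every value read during the sweep belongs either to its input or to its output. This gives directly
\begin{equation}\label{eq:self}
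d_+\le\gamma\,\max\{d,d_+\},
\end{equation}
and since $\gamma<1$ it follows that $d_+\le\gamma d$.

The ingredients are classical. The coupling goes back to \citet{Vas69} and \citet{Dob70}, and $d$ is the quantity behind the metric of \citet{Ste91}; see also \citet{AM21}. Absorbing the largest new coordinate into the left-hand side is the textbook way to analyze the Gauss--Seidel iteration for diagonally dominant matrices \citep[Chapter 8]{Atk89}, and the analogy between that iteration and the Gibbs sampler is well known \citep{GS89}. The closest earlier proof is that of \citet[Theorem 2.3]{WW14}, who obtain the same contraction of $d$ for Gibbs updates from a matrix product and an auxiliary killed Markov chain. Our contribution is to apply the absorption argument to the coupled sweep itself. We have not seen the theorem proved this way, although so short an argument may have been noticed informally. Our treatment of the random scan is the standard one \citep{Hay06,DOR16}, and we claim no novelty for it.

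Section \ref{sec:main} states the theorem and compares the proofs step by step. Section \ref{sec:hessian} recovers the Hessian criterion. Complete proofs are in Appendix \ref{sec:proofs}.

\medskip
\textbf{Notation.}
We label $V=\{1,\ldots,n\}$ in the order of the systematic scan, and identify subsets of $V$ with points $x=(x^i)_{i\in V}$ of $\mathbb{S}:=\{0,1\}^n$. We write $z^{<i}x^{\ge i}$ for the point $(z^1,\ldots,z^{i-1},x^i,\ldots,x^n)$. Kernels act on distributions from the right and on functions from the left, and $\rho h$ is the mean of $h$ under $\rho$. For $g:\mathbb{S}\to\mathbb{R}$, let
\[
\delta_j(g):=\max\{|g(x)-g(y)| : x^\ell=y^\ell\text{ for all }\ell\ne j\}.
\]

\section{Fast mixing of local-update MCMC algorithms}\label{sec:main}

A local update at site $i$ is specified by a function $k_i:\mathbb{S}\to[0,1]$. From the state $x$, the kernel $T^{[i]}$ sets coordinate $i$ to $1$ with probability $k_i(x)$ and to $0$ otherwise, and keeps the other coordinates. In the notation of \citet{RK15}, $k_i(x)=K^{[i]}(x,1)$. We assume that $\mu T^{[i]}=\mu$ for every $i$. The function $k_i$ may depend on $x^i$, as it does for Metropolis--Hastings updates. The two samplers are
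\begin{align*}
T_s&:=T^{[1]}\cdots T^{[n]}, &&\text{(systematic scan)}\\
T_r&:=\Big(\frac1n\sum_{i\in V}T^{[i]}\Big)^n. &&\text{(random scan)}
\end{align*}

\begin{theorem}[Convergence of both scans; \citealp{RK15}]\label{thm:main}
Let $C_{ij}:=\delta_j(k_i)$ be the Dobrushin coefficients, and suppose that
\begin{equation}\label{eq:dob}
\max_{i\in V}\sum_{j\in V}C_{ij}\le\gamma<1.
\end{equation}
Put $\lambda:=e^{\gamma-1}$. Every initial distribution $\rho$, integer $m\ge0$ and function $h:\mathbb{S}\to\mathbb{R}$ satisfy
\begin{equation}\label{eq:main}
|\rho T_s^mh-\mu h|\le\gamma^m\sum_{i\in V}\delta_i(h),
\qquad
|\rho T_r^mh-\mu h|\le\lambda^m\sum_{i\in V}\delta_i(h).
\end{equation}
\end{theorem}

The original hypothesis asks for a matrix $R$ that dominates $C$ entrywise and has row sums at most $\gamma$. This is equivalent to \eqref{eq:dob}, since one may take $R=C$.

\begin{remark}[On the earlier proofs]
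Each of the following proofs of the systematic scan bound, like ours, uses a telescoping bound and an estimate for one update. Each then has a composition step.
\begin{itemize}
\item \citet{RK15} bound $\delta_j(T^{[i]}h)$ for all $i,j$ and store the bounds in $n$ Wasserstein matrices. They quote \citet[Corollary 24]{DGJ09} for the fact that the product of these matrices has norm at most $\gamma$.
\item \citet{Sim93} and \citet{DGJ08} use induction along the sweep. The induction needs a stronger statement about partial sweeps, in which visited sites have weight $\gamma$ and the others have weight $1$. See \citet[Lemmas 6 and 7]{Ped07} for a version with blocks.
\item \citet[Section 3.1]{WW14} pass the vector of disagreements through one matrix per update. Their Lemma 3.1 bounds the product by reading its row sums as survival probabilities of a Markov chain on $V$ with a cemetery state.
\end{itemize}
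In our proof the one-update estimate, maximized over the site, is already \eqref{eq:self}. No matrix product, auxiliary chain, or invariant for partial sweeps is needed. The matrix methods do give more than Theorem \ref{thm:main} asserts, namely site-dependent bounds and conditions in other norms \citep{Hay06,DGJ09,MM17}, and we do not recover those results.
\end{remark}

\begin{remark}[On the constants]
The factors $\gamma^m$ and $\lambda^m$ cannot be replaced by smaller functions of $\gamma$ and $m$. Let $\mu$ have independent coordinates of mean $\varepsilon\in(0,1)$, which corresponds to a modular $f$, and let $k_i(x)=\gamma x^i+(1-\gamma)\varepsilon$. These updates preserve $\mu$ and satisfy \eqref{eq:dob}. For $h(x)=x^1-\varepsilon$ we have $\sum_i\delta_i(h)=1$, $T^{[1]}h=\gamma h$, and $T^{[i]}h=h$ for $i\neq1$. Starting from $(1,\ldots,1)$, the two errors in \eqref{eq:main} are therefore
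\[
(1-\varepsilon)\gamma^m
\qquad\text{and}\qquad
(1-\varepsilon)\Big(1-\frac{1-\gamma}{n}\Big)^{nm}.
\]
They tend to $\gamma^m$ and $\lambda^m$ as $\varepsilon\to0$ and $n\to\infty$.
\end{remark}

\section{Hessian conditions for the Gibbs sampler}\label{sec:hessian}

For completeness we also derive the criterion through which \citet{RK15} apply Theorem \ref{thm:main}. Write $\Delta_if(S):=f(S\cup\{i\})-f(S)$ and $\Delta_j\Delta_if(S):=\Delta_if(S\cup\{j\})-\Delta_if(S)$. The Gibbs sampler for \eqref{eq:model} redraws a coordinate from its conditional law given the others. It therefore preserves $\mu$, and
\[
k_i(x)=\frac{1}{1+e^{-\beta\Delta_if(S)}},\qquad S=\{j\neq i:x^j=1\}.
\]

\begin{lemma}[Hessian criterion; \citealp{RK15}]\label{lem:hessian}
Let $\alpha(\beta):=\max_{i}\max_{S\not\ni i}e^{-\beta\Delta_if(S)}$. The Gibbs sampler satisfies \eqref{eq:main} whenever one of the quantities
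\[
\alpha(\beta)\max_{i\in V}\sum_{j\ne i}\max_{S\not\ni i,j}\big|1-e^{\beta\Delta_j\Delta_if(S)}\big|,
\qquad
\alpha(\beta)\,\beta\max_{i\in V}\sum_{j\ne i}\max_{S\not\ni i,j}\big|\Delta_j\Delta_if(S)\big|
\]
is at most $\gamma<1$.
\end{lemma}

In particular, take $h(x)=\prod_{i\in A}x^i$. After $m$ sweeps, the probability that the sample contains a given set $A$ is within $|A|\gamma^m$ of its value under $\mu$ for the systematic scan, and within $|A|\lambda^m$ for the random scan.

\appendix

\section{Fast mixing, proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For jointly distributed random points $X,Y$ of $\mathbb{S}$, let $d(X,Y):=\max_j\mathbf{P}(X^j\ne Y^j)$. Changing one coordinate at a time gives $|g(x)-g(y)|\le\sum_j\delta_j(g)\mathbf{1}\{x^j\ne y^j\}$ for any $g:\mathbb{S}\to\mathbb{R}$. Hence
\begin{equation}\label{eq:lip}
\mathbf{E}|g(X)-g(Y)|\le d(X,Y)\sum_{j\in V}\delta_j(g).
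\end{equation}
An update at $i$ can be carried out by writing the bit $\phi_i(x,U):=\mathbf{1}\{U<k_i(x)\}$, with $U$ uniform on $[0,1]$. The bits $\phi_i(x,U)$ and $\phi_i(y,U)$ differ when $U$ falls between $k_i(x)$ and $k_i(y)$. So, for any pair $(X,Y)$ independent of $U$, \eqref{eq:lip} and \eqref{eq:dob} give
\begin{equation}\label{eq:bit}
\mathbf{P}\big(\phi_i(X,U)\ne\phi_i(Y,U)\big)=\mathbf{E}|k_i(X)-k_i(Y)|\le\gamma\,d(X,Y).
\end{equation}
We now move a pair $(X,Y)$ to a pair $(X_+,Y_+)$, using fresh independent randomness that is shared by the two chains. Put $d:=d(X,Y)$ and $d_+:=d(X_+,Y_+)$.

\emph{Systematic scan.} With uniform variables $U^1,\ldots,U^n$, a whole sweep is
\[
X_+^i=\phi_i\big(X_+^{<i}X^{\ge i},U^i\big),\qquad
Y_+^i=\phi_i\big(Y_+^{<i}Y^{\ge i},U^i\big),\qquad i=1,\ldots,n.
\]
The pair $(X_+^{<i}X^{\ge i},\,Y_+^{<i}Y^{\ge i})$ is a function of $X,Y,U^1,\ldots,U^{i-1}$, so it is independent of $U^i$. At each site it coincides with $(X,Y)$ or with $(X_+,Y_+)$, so its distance is at most $\max\{d,d_+\}$. Applying \eqref{eq:bit} to this pair and maximizing over $i$ yields
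\[
d_+\le\gamma\,\max\{d,d_+\}.
\]
If $d_+>d$, this reads $0<d_+\le\gamma d_+$, which is impossible. Therefore $d_+\le\gamma d$.

\emph{Random scan.} In a single step, both chains update the same uniformly chosen site with the same $U$. A given site is left alone with probability $1-1/n$, and otherwise \eqref{eq:bit} applies. Therefore
\[
d_+\le\Big(1-\frac1n\Big)d+\frac{\gamma}{n}\,d\le e^{(\gamma-1)/n}\,d.
\]

Finally, start from $X\sim\rho$ and $Y\sim\mu$, so that $d\le1$. After $m$ sweeps the distance is at most $\gamma^m$, and after $nm$ random steps it is at most $\lambda^m$. The first chain then has law $\rho T_s^m$ or $\rho T_r^m$, respectively, and the second still has law $\mu$. Inequality \eqref{eq:lip} with $g=h$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hessian}]
The function $k_i$ does not depend on $x^i$, so $C_{ii}=0$. For $j\ne i$ and $S\not\ni i,j$, put $a:=\beta\Delta_if(S)$ and $b:=\beta\Delta_if(S\cup\{j\})$. Then $b-a=\beta\Delta_j\Delta_if(S)$, and both $e^{-a}$ and $e^{-b}$ are at most $\alpha(\beta)$. Adding $j$ to $S$ changes $k_i$, in absolute value, by
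\[
\frac{|e^{-b}-e^{-a}|}{(1+e^{-a})(1+e^{-b})}\le|e^{-b}-e^{-a}|.
\]
The right-hand side is at most $\alpha(\beta)|1-e^{b-a}|$, by factoring out $e^{-b}$. It is also at most $\alpha(\beta)|b-a|$, by the mean value theorem. Maximizing over $S$ and summing over $j$ shows that either hypothesis implies \eqref{eq:dob}, so Theorem \ref{thm:main} applies.
\end{proof}

\end{document}
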